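\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Exact relaxations for semi-infinite polynomial programming]
{Exact semidefinite relaxations for nonconvex semi-infinite polynomial programming}
\author{Claude}
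\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves finite convergence of semidefinite relaxations for
nonconvex semi-infinite polynomial programming (SIPP). We first show that,
on an open set of problems, Lasserre's relaxation of order $k$ has error at
least a constant times $k^{-2}$, however the index set is discretized. We
then let the index points move with the decision variable. This yields an
exact Positivstellensatz whose multipliers are measures with polynomial
moments, and a single SDP hierarchy which converges finitely for generic
data of sufficiently high degree in the index variable. Finally, we give a
Jacobian-type relaxation and an exchange algorithm which solve every SIPP
problem with compact decision set in finitely many steps. They need no
constraint qualification and no assumption on the index set.
\end{abstract}
\maketitle

\section{Introduction}

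We study the \emph{semi-infinite polynomial programming} (SIPP) problem
\[
(P):\left\{
\begin{aligned}
f^*:=\min_{x\in X}&\ f(x)\\
\text{s.t.}&\ g(x,u)\ge 0,\quad \forall\,u\in U,
\end{aligned}\right.
\]
in which all data are real polynomials and
\[
X=\{x\in\RR^n\mid \theta_1(x),\dots,\theta_m(x)\ge0\},\qquad
U=\{u\in\RR^p\mid h_1(u),\dots,h_r(u)\ge0\}.
\]
We assume that $U\neq\emptyset$ and that $X$ is compact, with a ball
constraint among the $\theta_i$. The feasible set of $(P)$ is denoted by
$K$. No convexity is assumed.

For finitely many constraints, two theorems explain why semidefinite
programming (SDP) solves polynomial optimization problems exactly.
Lasserre's hierarchy \cite{Las01} converges finitely for generic data
\cite{Nie14}, and the Jacobian relaxation converges finitely when the
constraints are nonsingular \cite{Nie13}. Wang and Guo \cite{WG} used these
two relaxations for the subproblems of an exchange method for $(P)$. They
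treated noncompact index sets by homogenization, assuming that $U$ is closed
at infinity. Although the subproblems are solved exactly, the convergence
obtained for $(P)$ itself is asymptotic.

The general guarantees for other approaches are also asymptotic. These
include the approximation of the lower level value function \cite{Las12},
the exchange method with polynomial extensions \cite{HN}, and the hierarchy
of Hu, Klep and Nie \cite{HKN}, which rests on a Positivstellensatz for
polynomials that are strictly positive on $K$. Exactness results and rank
tests are available under convexity or related structure
\cite{GS,GGL,HN}, and for polynomial matrix inequalities \cite{HuangNie}.
For min-max problems over simple sets, Bach \cite{Bach} proposed a single SDP
in which pseudo-moments in $u$ depend polynomially on $x$. He observed
finite convergence in experiments and asked for conditions which guarantee
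it. To our knowledge, neither of the two theorems above has had a
counterpart for nonconvex SIPP. This paper provides both.

We begin with an obstruction. On an open set of problems, relaxations which
multiply the constraints $g(\cdot,u)$ by sums of squares of degree $2k$ have
error at least $c/k^2$, even if all $u\in U$ are used
(Theorem~\ref{th:barrier}). The exponent is sharp. On these problems the
algorithm of \cite{WG} needs relaxation order $\Omega(\epsilon^{-1/2})$ to
reach accuracy $\epsilon$, and the hierarchy of \cite{HKN} is never exact.

Our main result is that the obstruction disappears when the index points
move with $x$. Let $U$ be compact and let the constraints be otherwise
arbitrary. If the linear part of $f$ is generic and the minimizer is a KKT
point, we prove that
\begin{equation}\label{eq:intro}
f(x)-f^*=\sigma(x)+\int_U g(x,u)\,d\mu_x(u),\qquad x\in X
\end{equation}
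(Theorems~\ref{th:psatz} and~\ref{th:genc}). Here $\sigma$ lies in the
quadratic module of $X$, and the $\mu_x$ are nonnegative measures whose
moments, up to any prescribed degree, are polynomials in $x$. The index set
may be singular, and infinitely many indices may be active. The search for
\eqref{eq:intro} relaxes to one SDP hierarchy in the spirit of \cite{Bach}.
Under the same hypotheses, it converges finitely if and only if Lasserre's
hierarchy certifies the single inequality $g(x^*,\cdot)\ge0$ at a finite
order, where $x^*$ is the minimizer (Corollary~\ref{cor:transfer}). For
regular $X$ and $U$ this happens for almost all $(f,g)$, provided the degree
allowed in $u$ is at least $2n+1$ (Theorem~\ref{th:generic}).

At the price of auxiliary variables, all these hypotheses can be dropped. We
construct a Jacobian-type relaxation from infinitesimally perturbed
optimality conditions. With it, the exchange method stops at an exact
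minimizer of every feasible problem $(P)$, whether or not $U$ is compact or
closed at infinity. The number of iterations and the relaxation orders are
bounded in terms of the dimensions and degrees alone
(Theorem~\ref{th:all}).

Section~\ref{sec:pre} collects the known results that we use.
Section~\ref{sec:fixed} proves the lower bound for fixed index points.
Section~\ref{sec:moving} treats moving index points, and
Section~\ref{sec:all} treats arbitrary problems.

\medskip\noindent\textbf{Notation.}
We write $\RR[x]_k$ for the polynomials of degree at most $k$, $V^*$ for
the dual of a vector space $V$, and $\delta_u$ for evaluation at $u$. The
Euclidean norm is $\|\cdot\|$. The convex hull and the convex cone generated
by a set are denoted by $\conv$ and $\cone$, with $\cone\emptyset=\{0\}$.
\emph{Smooth} means of class $C^4$. The tangent and normal spaces of a
submanifold $M\subseteq\RR^n$ at $x$ are $T_xM$ and $N_xM$. We put
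$\theta_0=h_0=1$.

\section{Positivity certificates and optimality conditions}\label{sec:pre}

\subsection{Quadratic modules}
A symmetric matrix polynomial is a sum of squares (SOS) if it equals $B^TB$
for some matrix polynomial $B$. For a scalar or symmetric matrix polynomial
$A$, we write $A\in Q_k(\theta)$ if
\[
A=\sum_{i=0}^m\theta_iS_i,\qquad S_i\ \text{SOS},\quad \deg(\theta_iS_i)\le 2k.
\]
Let $Q(\theta)=\bigcup_kQ_k(\theta)$. The same notation is used for other
tuples of polynomials. The module $Q(\theta)$ is \emph{Archimedean} if it
contains $R-\|x\|^2$ for some $R$.

\begin{theorem}[\cite{Put,SH}]\label{th:SH}
If $Q(\theta)$ is Archimedean, then every scalar or symmetric matrix
polynomial which is positive definite on $\{\theta\ge0\}$ belongs to
$Q(\theta)$.
\end{theorem}

We say that $U$ satisfies LICQ if, at each of its points, the gradients of
the active $h_j$ are linearly independent. An equation, written as two
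inequalities, is counted once here and is exempt from strict
complementarity below.

\begin{theorem}[{\cite[Theorem 1.1]{Nie14}}]\label{th:Nie}
Let $Q(h)$ be Archimedean and let $U$ satisfy LICQ. Suppose that strict
complementarity and the second order sufficient condition hold at every
global minimizer of $q\in\RR[u]$ on $U$. Then there is $l$ such that
$q-\min_Uq+\eps\in Q_l(h)$ for all $\eps>0$.
\end{theorem}

\subsection{KKT points}
Let $U$ be compact. The constraints of $(P)$ form the family
\[
\cA=\{\theta_1,\dots,\theta_m\}\cup\{g(\cdot,u)\mid u\in U\}.
\]
For $x\in K$, let $G(x)=\{\nabla a(x)\mid a\in\cA,\ a(x)=0\}$. We call $x$ a
\emph{KKT point} if $\nabla f(x)\in\cone G(x)$. The Mangasarian--Fromovitz
condition (MFCQ) holds at $x$ if $0\notin\conv G(x)$. By John's theorem
\cite{John}, a minimizer at which MFCQ holds is a KKT point.

We use the standard properties of semialgebraic dimension, Sard's theorem
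and smooth cell decomposition \cite{BCR,DM}. The following Sard-type lemma
is known in several forms; see \cite{BHP} for finitely many constraints.

\begin{lemma}\label{lem:sard}
Let $a(x,\tau)$ be a polynomial, $T$ a nonempty compact semialgebraic set and
$w(x)=\min_{\tau\in T}a(x,\tau)$. Let $Y$ be defined by finitely many
polynomial inequalities $\psi_i\ge0$, possibly none. Then $w$ takes finitely
many values on the set of $x\in Y$ with
\begin{equation}\label{eq:crit}
0\in\conv\{\nabla_xa(x,\tau)\mid \tau\in T,\ a(x,\tau)=w(x)\}
+\cone\{\nabla\psi_i(x)\mid\psi_i(x)=0\}.
\end{equation}
\end{lemma}

\begin{proof}
This set is semialgebraic by Carath\'eodory's theorem. Partition it into
finitely many connected manifolds $M$ on which $w$ is smooth. Let $x\in M$
and $\xi\in T_xM$. For $\tau$ and $i$ as in \eqref{eq:crit}, the functions
$a(\cdot,\tau)-w$ and $\psi_i$ are nonnegative on $M$ and vanish at $x$.
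Hence $\nabla_xa(x,\tau)^T\xi=d(w|_M)(\xi)$ and $\nabla\psi_i(x)^T\xi=0$. By
\eqref{eq:crit}, $d(w|_M)=0$, so $w$ is constant on $M$.
\end{proof}

A finite union of families $\{a(\cdot,\tau)\}$ is again such a family, after
adding coordinates to $\tau$. In particular, for all but finitely many
$t\in\RR$, the system $a+t\ge0$ $(a\in\cA)$ satisfies MFCQ at all its
solutions.

\section{SIPP with fixed index points}\label{sec:fixed}

In this section $U$ is compact. Define
\[
f_k^{\rm fix}:=\inf\left\{\Lambda(f)\ \middle|\
\begin{aligned}
&\Lambda\in\RR[x]^*,\quad \Lambda(1)=1,\\
&\Lambda(s^2a)\ge0\quad\forall\,s\in\RR[x]_k,\ a\in\cA\cup\{1\}
\end{aligned}\right\}.
\]
This number is at least the value of the SOS and moment relaxations of order
$k$ of any discretization of $(P)$. It is also at least any lower bound
certified as in \cite{HKN} by multipliers of degree at most $2k$ in $x$,
whatever their degree in $u$.

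\begin{theorem}\label{th:barrier}
Let $x^*$ be a minimizer of $(P)$. Suppose that
\begin{enumerate}
\item[(a)] $Z=\{u\in U\mid g(x^*,u)=0\}$ is finite and nonempty, and
$g(x^*,u)\ge c_0\dist(u,Z)^2$ on $U$ for some $c_0>0$;
\item[(b)] the active constraints $a_i\in\cA$ have linearly independent
gradients at $x^*$, so that $\nabla f(x^*)=\sum_i\lambda_i\nabla a_i(x^*)$;
\item[(c)] $\xi^T\nabla^2(f-\sum_i\lambda_ia_i)(x^*)\,\xi<0$ for some $\xi$
orthogonal to all $\nabla a_i(x^*)$.
\end{enumerate}
Then there is $c>0$ such that $f_k^{\rm fix}\le f^*-c/k^2$ for all $k\ge1$.
\end{theorem}

Condition (c) is compatible with optimality, because the second order
conditions for $(P)$ contain an extra term due to the motion of the active
indices \cite{HK}. The theorem resembles Korovkin's saturation theorem for
positive polynomial operators.

\begin{proof}
Assume $x^*=0$ and $f^*=0$. Below, $c$ and $C$ denote positive constants
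which are independent of $k$, $u$ and a small parameter $\delta>0$. We build
$\Lambda$ from two points where $f<0$ and a correcting measure on $K$.

\emph{Step 1: two points.} By (b), there are $\zeta$ and $\eta$ with
\[
\nabla a_i(0)^T\zeta=1,\qquad
\nabla a_i(0)^T\eta+\tfrac12\xi^T\nabla^2a_i(0)\xi=\kappa
\]
for all $i$. By (c), we can fix $\kappa>0$ so small that
\[
\nabla f(0)^T\eta+\tfrac12\xi^T\nabla^2f(0)\xi
=\kappa\sum_i\lambda_i+\tfrac12\xi^T\nabla^2\Big(f-\sum_i\lambda_ia_i\Big)(0)\xi<0 .
\]
Put $x_\pm=\pm\delta\xi+\delta^2\eta$. For small $\delta$ we have
$x_\pm\in X$ and $f(x_\pm)\le-c\delta^2$.

Let $u\in U$ and $e=\dist(u,Z)$. Comparison with a nearest point of $Z$
gives $\alpha(u):=\nabla_xg(0,u)^T\xi=O(e)$ and
\[
g(x_\pm,u)=g(0,u)\pm\delta\alpha(u)+\delta^2(\kappa+O(e))+O(\delta^3).
\]
Let $S=g(x_+,u)+g(x_-,u)$ and $D=g(x_+,u)-g(x_-,u)$. By (a),
$S\ge c(e^2+\delta^2)$ for small $\delta$. Also $D=O(\delta e+\delta^3)$, so
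$D^2\le C\delta^2S$. For real $a,b$ it follows that
\begin{equation}\label{eq:two}
\begin{aligned}
a^2g(x_+,u)+b^2g(x_-,u)&\ge\tfrac14(a+b)^2S+\tfrac12(a+b)(a-b)D\\
&\ge-\frac{D^2}{4S}(a-b)^2\ge-C\delta^2(a-b)^2.
\end{aligned}
\end{equation}

\emph{Step 2: a feasible surface.} For a constant $B\ge1$, let
\[
\rho(t,w)=Bt^2+w^2+\delta^2,\qquad y(t,w)=t\xi+t^2\eta+\rho(t,w)\zeta.
\]
For small $t$ and $\rho$, with implied constants independent of $B$,
\[
g(y,u)=g(0,u)+t\alpha(u)+O(t^2)+\rho\,\big(1+O(e+|t|+\rho)\big).
\]
By (a), the first three terms add up to at least $-Ct^2$. Fix $B\ge4C$. Then
$g(y,u)\ge\rho/2$ if $e\le e_0$ and $|t|,|w|,\delta\le r_0$, for suitable
$e_0,r_0>0$. For $e\ge e_0$ the same inequality follows from (a) after
decreasing $r_0$. The same expansion applies to the active $\theta_i$ and to
$f$. Thus, on the square $\Omega=[-r_0,r_0]^2$,
\begin{equation}\label{eq:patch}
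y\in X,\qquad g(y,u)\ge\rho/2\quad\forall\,u\in U,\qquad f(y)\le C\rho .
\end{equation}

\emph{Step 3: the correcting measure.} The points $x_\pm$ lie on the
complexification of this surface, namely
$x_\pm=y(\pm\delta,\mathrm i\delta\sqrt{B+1})$. By Bernstein's growth
estimate, a univariate polynomial of degree at most $2k$ which is bounded by
$1$ on $[-r_0,r_0]$ is bounded by $\exp(2k|z|/r_0)$ at $z\in\CC$. Let
$s\in\RR[x]_k$ and apply this in each variable. We get
$|s\circ y|\le \exp(4)\max_\Omega|s\circ y|$ for complex $|t|,|w|\le r_0/k$.
If $\delta\sqrt{B+1}\le r_0/(2k)$, Cauchy's estimate gives
\[
|s(x_+)-s(x_-)|\le Ck\delta\max_\Omega|s\circ y|.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on
$\Omega$ with $|\omega|(\Omega)\le Ck\delta$ and
$s(x_+)-s(x_-)=\int s\circ y\,d\omega$ for all $s\in\RR[x]_k$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
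(s(x_+)-s(x_-))^2\le Ck\delta\int(s\circ y)^2\,d|\omega|.
\end{equation}
Define
\[
\Lambda(q)=q(x_+)+q(x_-)+C_1k\delta^3\int\frac{q\circ y}{\rho}\,d|\omega|.
\]
This is a nonnegative measure on $X$. If the constant $C_1$ is large, then
\eqref{eq:two}--\eqref{eq:cs} give $\Lambda(s^2g(\cdot,u))\ge0$ for all
$s\in\RR[x]_k$ and $u\in U$. By \eqref{eq:patch} and $\rho\ge\delta^2$,
\[
2\le\Lambda(1)\le2+Ck^2\delta^2,\qquad \Lambda(f)\le-c\delta^2+Ck^2\delta^4.
\]
Take $\delta=c_1/k$ with $c_1$ small, and normalize $\Lambda$.
\end{proof}

Under these hypotheses, suppose that a subproblem of the exchange method has
value at least $f^*-\epsilon$ and is solved by Lasserre's relaxation of order
$k$. Then $k\ge\sqrt{c/\epsilon}$.

\begin{example}\label{ex:parabola}
Let $\theta_1=1-x_1^2-x_2^2$, $h_1=4-u^2$ and
\[
f=x_2-\tfrac12x_1^2,\qquad g=x_2-2ux_1+u^2=x_2-x_1^2+(u-x_1)^2.
\]
Then $K=X\cap\{x_2\ge x_1^2\}$, and $0$ is the only minimizer. Conditions
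(a)--(c) hold with $Z=\{0\}$ and $\xi=(1,0)$. They persist under small
perturbations of $(f,g)$ of any fixed degree. Indeed, strictly feasible
points accumulate at $0$, so the minimizers stay near $0$. The semi-infinite
constraint stays active since $\nabla f\ne0$, and $g$ stays strongly convex
in $u$. This gives (a), and (b), (c) follow by continuity.

In this example the exponent $2$ is exact. Let $\psi$ be a real Schwartz
function with $\int\psi^2=1$ and Fourier transform supported in $[-1,1]$. Its
derivatives are uniformly bounded, so its Taylor polynomial $P$ of degree
$12k$ differs from it by $O(2^{-k})$ on $[-3k,3k]$. Put
$\sigma=kP(k(u-x_1))^2$. For $|x_1|\le1$, the polynomials
\[
a(x_1)=1-\int_U\sigma\,du,\qquad b(x_1)=\int_U(u-x_1)^2\sigma\,du
\]
are bounded in absolute value by $\beta=C/k^2$. With $v=x_2-x_1^2$,
\[
f+4\beta-\int_U\sigma g\,du=\tfrac12x_1^2+(\beta-b)
+\tfrac12(\beta+a)(3+v)+\tfrac12(\beta-a)(3-v).
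\]
By the Markov--Luk\'acs theorem, $\beta\pm a$ and $\beta-b$ lie in
$Q_{O(k)}(\theta_1)$. Also $3\pm v\in Q(\theta_1)$, and $Q(\theta_1)$ is
closed under products. So the right side lies in $Q_{O(k)}(\theta_1)$, and
$f^*-f_k^{\rm fix}=\Theta(k^{-2})$.\hfill$\square$
\end{example}

\section{SIPP with moving index points}\label{sec:moving}

In Example~\ref{ex:parabola} we have $f(x)-g(x,x_1)=x_1^2/2$, so one moving
index point proves optimality. Polynomial maps $X\to U$ are used as cuts in
\cite{HN}. However, a general $U$ admits too few such maps, and the search
for them is not a convex problem. We use polynomial families of measures
instead. In this section $U$ is compact.

\subsection{A semidefinite relaxation}
Fix $l\ge1$ with $2l\ge\deg_ug$ and $2l\ge\deg h_j$ for all $j$. For
$\ell\in\RR[u]_{2l}^*$, let
\[
H_j(\ell)=\big(\ell(h_ju^{\alpha+\beta})\big)_{|\alpha|,|\beta|\le l-\lceil\deg h_j/2\rceil},
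\qquad j=0,\dots,r,
\]
be its moment and localizing matrices. For a polynomial map
$L:\RR^n\to\RR[u]_{2l}^*$, $x\mapsto L_x$, each $H_j(L)$ is a matrix
polynomial in $x$. Denote by $Lg$ the polynomial $x\mapsto L_x(g(x,\cdot))$.
For $2k\ge\deg f$, consider
\begin{equation}\label{eq:sdp}
\left\{
\begin{aligned}
f_{k,l}:=\sup_{\gamma,\,L}&\ \gamma\\
\text{s.t.}&\ f-\gamma-Lg\in Q_k(\theta),\\
&\ H_j(L)\in Q_k(\theta),\quad j=0,\dots,r.
\end{aligned}\right.
\end{equation}
The condition on $H_0(L)$ forces $\deg L\le2k$, so this is an SDP. It
requires neither points of $U$ nor a reference measure on $U$.

Let $C_{k,l}$ be the cone of all $\sigma+Lg\in\RR[x]_{2k}$ such that $\sigma$
and all $H_j(L)$ lie in $Q_k(\theta)$. The associated moment problem is
\begin{equation}\label{eq:dual}
f^*_{k,l}:=\inf\{y(f)\mid y\in\RR[x]_{2k}^*,\ y(1)=1,\ y\ge0\text{ on }C_{k,l}\}.
\end{equation}
Let
\[
K_l=\{x\in X\mid g(x,\cdot)\in\overline{Q_l(h)}\}\subseteq K
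\]
be the set of points whose feasibility is certified at order $l$.

\begin{prop}\label{prop:limit}
We have $f_{k,l}\le f^*_{k,l}\le\min_{K_l}f$, and
$f_{k,l}\to\min_{K_l}f$ as $k\to\infty$. Here $\min\emptyset=+\infty$.
\end{prop}

\begin{proof}
The matrices $H_j(\ell)$ are all positive semidefinite if and only if
$\ell\ge0$ on $Q_l(h)$. Hence the elements of $C_{k,l}$ are nonnegative on
$K_l$, which gives the inequalities. Let $\gamma<\min_{K_l}f$. For each
$x\in X$ with $f(x)\le\gamma$, some $\ell$ which is nonnegative on $Q_l(h)$
has $\ell(g(x,\cdot))<0$. By compactness, there are finitely many such
$\ell_i$ with $f>\gamma$ on $\{x\in X\mid \ell_i(g(x,\cdot))\ge0\ \forall i\}$.
Theorem~\ref{th:SH} gives SOS polynomials $\sigma_i$ such that
$(\gamma,\sum_i\sigma_i\ell_i)$ is feasible in \eqref{eq:sdp} for large $k$.
\end{proof}

\subsection{An exact Positivstellensatz}
We call $L$ \emph{admissible} if $H_j(L)\in Q(\theta)$ for all $j$ and, for
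every $x\in X$, the functional $L_x$ is given by a nonnegative measure on $U$.
Then $Lg\ge0$ on all of $K$. The constant maps $\delta_u$, $u\in U$, are
admissible. Admissibility is preserved by sums and by multiplication with SOS
polynomials in $x$.

The next lemma is the key step. It says that an admissible map can follow
any smoothly moving point of $U$ to third order.

\begin{lemma}\label{lem:atom}
Let $v$ be a smooth map from a neighborhood of $0\in\RR^n$ into $U$. Then
there is an admissible $E$ with $E_x=\delta_{v(x)}+O(\|x\|^4)$.
\end{lemma}

\begin{proof}
Let $\cM=\cone\{\delta_u\mid u\in U\}\subseteq\RR[u]_{2l}^*$, let $W$ be its
linear span, and let $\nu$ be an interior point of $\cM$ in $W$. The cubic
Taylor polynomial $T$ of $x\mapsto\delta_{v(x)}$ takes values in $W$. We show
that
\[
E_x=T_x+C\|x\|^4\nu
\]
is admissible for large $C$. Near $0$, the vector
$(T_x-\delta_{v(x)})/\|x\|^4\in W$ is bounded. On the rest of $X$, the vector
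$T_x/\|x\|^4\in W$ is bounded. So $E_x\in\cM$ for all $x\in X$ if $C$ is
large.

Fix $j$, and let $\Pi$ be the orthogonal projector onto the range of
$H_j(\nu)$. Let $s$ be a polynomial whose coefficient vector lies in
$\ker H_j(\nu)$. For $u\in U$ we have $\nu-\eps\delta_u\in\cM$ for some
$\eps>0$. Applying this functional to $h_js^2$ gives $h_j(u)s(u)^2=0$, so
$s\in\ker H_j(\delta_u)$. It follows that
\begin{equation}\label{eq:proj}
H_j(\ell)=\Pi H_j(\ell)\Pi\qquad\forall\,\ell\in W.
\end{equation}

The nonnegative function $\varphi=h_j\circ v$ equals $\sigma+O(\|x\|^4)$ for
some SOS polynomial $\sigma$. If $\varphi(0)>0$, take the square of the cubic
Taylor polynomial of $\sqrt\varphi$. Otherwise $\nabla\varphi(0)=0$, and in
suitable linear coordinates the quadratic part of $\varphi$ is
$x_1^2+\dots+x_e^2$ with $e\ge0$. Since $\varphi\ge0$, its cubic part vanishes
on $\{x_1=\dots=x_e=0\}$. So it equals $2\sum_{i\le e}x_iq_i$ with quadratic
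forms $q_i$, and we take $\sigma=\sum_{i\le e}(x_i+q_i)^2$.

Now $H_j(\delta_{v})=\varphi\,[v][v]^T$, where $[v]$ is a vector of monomials
in $v(x)$. Let $b$ be the cubic Taylor polynomial of $[v]$. Then
$H_j(T)=\sigma bb^T+R$, where all terms of the symmetric matrix polynomial
$R$ have degree at least $4$. With $z=x\otimes x$, we can write
$R=(z\otimes I)^T\widetilde R\,(z\otimes I)$ for a symmetric matrix polynomial
$\widetilde R$. By Theorem~\ref{th:SH}, $\widetilde R+C'I\in Q(\theta)$ for
large $C'$. Hence $R+C'\|x\|^4I\in Q(\theta)$. By \eqref{eq:proj},
\[
H_j(E)=\sigma\,(\Pi b)(\Pi b)^T+\Pi\big(R+C'\|x\|^4I\big)\Pi
+\|x\|^4\big(CH_j(\nu)-C'\Pi\big).
\]
For large $C$ the last constant matrix is positive semidefinite, so
$H_j(E)\in Q(\theta)$.
\end{proof}

The following lemma passes from local to global positivity. It can also be
deduced from results of Scheiderer and Marshall, see \cite{Mar}.

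\begin{lemma}\label{lem:global}
Let $F\in\RR[x]$ satisfy $F(0)=0$, $\nabla F(0)=0$, $\nabla^2F(0)\succ0$ and
$F>0$ on $K\setminus\{0\}$. Then there are $\eps>0$ and $u_1,\dots,u_N\in U$
with
\[
F-\eps\|x\|^2\in Q\big(\theta,g(\cdot,u_1),\dots,g(\cdot,u_N)\big).
\]
\end{lemma}

\begin{proof}
The set $\{x\in X\setminus\{0\}\mid F(x)\le0\}$ is compact and disjoint from
$K$. So there are $u_1,\dots,u_N\in U$ such that $F>0$ on $X'\setminus\{0\}$,
where $X'=\{x\in X\mid g(x,u_i)\ge0\ \forall i\}$. Write $F=x^TA(x)x$ with a
symmetric matrix polynomial $A$. Then $A(0)\succ0$. Put
\[
A_C=A+C(\|x\|^2I-xx^T),
\]
so that $F=x^TA_Cx$. For $x\in X'\setminus\{0\}$, the form $A(x)$ is positive
on the kernel $\RR x$ of $\|x\|^2I-xx^T\succeq0$. Hence $A_C(x)\succ0$ for
large $C$. The open sets $\{A_C\succ0\}$ increase with $C$ and cover $X'$, so
one of them contains $X'$. Apply Theorem~\ref{th:SH} on $X'$ to $A_C-\eps I$
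with $\eps$ small, and multiply by $x^T$ and $x$.
\end{proof}

\begin{define}
A point $x^*\in K$ \emph{admits smooth multipliers} if, near $x^*$,
\begin{equation}\label{eq:soc}
f(x)-f(x^*)-\sum_i\lambda_i(x)A_i(x)\ge c_0\|x-x^*\|^2
\end{equation}
for some $c_0>0$. Here the sum is finite and may be empty, and the
$\lambda_i$ are smooth and positive. Each $A_i$ is either some $\theta_j$, or
a function $g(x,v_i(x))$ where $v_i$ is a smooth map into $U$.
\end{define}

This holds under the classical nondegeneracy conditions of semi-infinite
programming \cite{HK}. These say that the active indices are nondegenerate
minimizers of $g(x^*,\cdot)$, so that they move smoothly with $x$, and that
the reduced finite problem satisfies the KKT, strict complementarity and
second order sufficient conditions. If $\bar\lambda_i$ are the KKT
multipliers, one takes $\lambda_i=\bar\lambda_i-CA_i$ with $C$ large, as in the
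augmented Lagrangian method.

\begin{theorem}\label{th:psatz}
Suppose that $(P)$ has a unique minimizer $x^*$ and that $x^*$ admits smooth
multipliers. Then for every $l$ as above there are $\eps>0$,
$\sigma\in Q(\theta)$ and an admissible $L$ such that
\begin{equation}\label{eq:cert}
f-f^*=\eps\|x-x^*\|^2+\sigma+Lg .
\end{equation}
\end{theorem}

\begin{proof}
Assume $x^*=0$ and $f^*=0$. Let $\mathcal C$ be the cone of all $\sigma+Lg$
with $\sigma\in Q(\theta)$ and $L$ admissible. Since $A_i(0)\ge0$, inequality
\eqref{eq:soc} forces $A_i(0)=0$. So the left side of \eqref{eq:soc} has zero
value, zero gradient and positive definite Hessian at $0$.

Let $s_i$ be the cubic Taylor polynomial of $\sqrt{\lambda_i}$. If
$A_i=g(x,v_i(x))$, let $\widehat A_i=E^ig$, where $E^i$ is given by
Lemma~\ref{lem:atom} for $v_i$. Otherwise let $\widehat A_i=A_i$. Then
\[
P:=\sum_is_i^2\widehat A_i\in\mathcal C,\qquad P=\sum_i\lambda_iA_i+O(\|x\|^4).
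\]
Thus $f-P$ has the same Taylor expansion to second order as the left side of
\eqref{eq:soc}. In particular $f-P>0$ for $0<\|x\|<\delta$, for some
$\delta>0$.

Take $R>\max_X\|x\|^4$, and put
\[
\chi=(1-\|x\|^4/R)^{2N},\qquad F=f-\chi P=\chi\,(f-P)+(1-\chi)f.
\]
Then $F=f-P+O(\|x\|^4)$, and $0<\chi\le1$ on $X$. Since $f\ge0$ on $K$, we
have $F>0$ at the points of $K$ with $0<\|x\|<\delta$, for every $N$. On the
compact set $K\cap\{\|x\|\ge\delta\}$, $f$ is positive and $\chi\to0$
uniformly as $N\to\infty$. So $F>0$ on $K\setminus\{0\}$ for large $N$. By
Lemma~\ref{lem:global}, $F-\eps\|x\|^2\in\mathcal C$. Adding
$\chi P\in\mathcal C$ gives \eqref{eq:cert}.
\end{proof}

\begin{cor}\label{cor:transfer}
Under the hypotheses of Theorem~\ref{th:psatz}, the following hold for each
$l$.
\begin{enumerate}
\item[(a)] If $g(x^*,\cdot)\in\overline{Q_l(h)}$, then
$f_{k,l}=f^*_{k,l}=f^*$ for all large $k$. Both values are attained, and
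every minimizer $y$ of \eqref{eq:dual} satisfies
$(y(x_1),\dots,y(x_n))=x^*$.
\item[(b)] Otherwise $\lim_kf_{k,l}>f^*$.
\end{enumerate}
\end{cor}

\begin{proof}
For large $k$, \eqref{eq:cert} shows that $\gamma=f^*$ is feasible in
\eqref{eq:sdp}. In case (a), evaluation at $x^*$ is feasible in
\eqref{eq:dual}, so both values equal $f^*$. Applying a minimizer $y$ to
\eqref{eq:cert} gives $y(\|x-x^*\|^2)=0$. Hence $y(x_i)=x_i^*$ by the
Cauchy--Schwarz inequality. In case (b), $K_l$ is a compact subset of
$K\setminus\{x^*\}$, and Proposition~\ref{prop:limit} applies.
\end{proof}

\subsection{Generic finite convergence}
We next show that smooth multipliers exist generically, however degenerate
the lower level problem is. The argument adapts the stratification method
that Drusvyatskiy, Ioffe and Lewis \cite{DIL} used for generic semialgebraic
problems.

\begin{theorem}\label{th:genc}
Let $f,g,\theta,h$ be arbitrary, with $U$ compact and $K\ne\emptyset$. For all
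$c\in\RR^n$ outside a semialgebraic set of dimension less than $n$, the
objective $f_c=f-c^Tx$ has a unique minimizer $x^*$ on $K$. If this minimizer
is a KKT point, then it admits smooth multipliers. In that case
Theorem~\ref{th:psatz} and Corollary~\ref{cor:transfer} apply to $f_c$.
\end{theorem}

\begin{proof}
The function $c\mapsto\min_Kf_c$ is concave and semialgebraic, and $-x$ is a
supergradient for every minimizer $x$. So the minimizer is unique wherever
this function is differentiable. This excludes a semialgebraic set of
dimension less than $n$.

Let $\Gamma=\{(x,u)\in K\times U\mid g(x,u)=0\}$. Take a smooth cylindrical
cell decomposition of $\RR^n\times\RR^p$ compatible with $\Gamma$, with
$K\times\RR^p$ and with the zero sets of the $\theta_j$. It partitions $K$
into cells $M$. Every cell above $M$ is diffeomorphic, over $M$, to some
$M\times(0,1)^e$. Therefore:
\begin{enumerate}
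\item[(i)] each $\theta_j$ vanishes either everywhere or nowhere on $M$;
\item[(ii)] for $(x,u)\in\Gamma$ with $x\in M$, there is a smooth map
$v:M\to U$ with $v(x)=u$ and $g(x',v(x'))=0$ for all $x'\in M$.
\end{enumerate}

A constraint which is active at $x\in M$ attains its minimum over $M$ at $x$.
So $\cone G(x)\subseteq N_xM$. Let $B_M$ be the set of $(x,y)$ such that
$x\in M$, $y\in\cone G(x)$, and $y$ is not an interior point of $\cone G(x)$
in $N_xM$. This set is semialgebraic. Its fibre over $x$ lies in the boundary
of a convex subset of $N_xM$, so $\dim B_M<n$. Define
$\Psi(x,y)=\nabla f(x)-y$ on the $n$-dimensional normal bundle of $M$. For
each $M$, we exclude all $c$ in $\Psi(B_M)$ and all critical values of
$\Psi$. These sets have dimension less than $n$.

Let the minimizer $x^*\in M$ be a KKT point, and put $y=\nabla f_c(x^*)$. Then
$\Psi(x^*,y)=c$. That $c$ is a regular value of $\Psi$ means that the critical
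points of $f_c|_M$ are nondegenerate. So $f_c|_M$ has a positive definite
Hessian at $x^*$. Moreover, $y$ is an interior point of $\cone G(x^*)$ in
$N_{x^*}M$. Hence there are finitely many active constraints $a_i$ whose
gradients span $N_{x^*}M$ and satisfy
\[
y=\sum_i\bar\lambda_i\nabla a_i(x^*),\qquad\bar\lambda_i>0.
\]

Let $\pi$ be a smooth retraction onto $M$ defined near $x^*$. If $a_i$ is some
$\theta_j$, put $A_i=a_i$. If $a_i=g(\cdot,u_i)$, choose $v_i$ by (ii) for
$(x^*,u_i)$ and put $A_i(x)=g(x,v_i(\pi(x)))$. In both cases $A_i$ vanishes on
$M$ near $x^*$. The function $x\mapsto g(x^*,v_i(\pi(x)))$ is nonnegative and
vanishes at $x^*$, so its gradient there is zero. By the chain rule,
$\nabla A_i(x^*)=\nabla a_i(x^*)$.

Thus $F_0=f_c-f_c(x^*)-\sum_i\bar\lambda_iA_i$ has zero value and zero
gradient at $x^*$. It agrees with $f_c-f_c(x^*)$ on $M$, so its Hessian is
positive definite on $T_{x^*}M$. This space is the common kernel of the
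differentials of the $A_i$. Hence $F_0+C\sum_iA_i^2$ has a positive definite
Hessian at $x^*$ for large $C$. This gives \eqref{eq:soc} with
$\lambda_i=\bar\lambda_i-CA_i$.
\end{proof}

It remains to verify the condition in Corollary~\ref{cor:transfer}(a). The
genericity theorem of \cite{Nie14} does not apply directly. The polynomial
$g(x^*,\cdot)$ is selected by the optimization, and it can have several
minimizers for all nearby data.

\begin{theorem}\label{th:generic}
Suppose that $Q(h)$ is Archimedean, that $U$ satisfies LICQ, and that the
system $\theta\ge0$ satisfies MFCQ on $X$. Fix $d_1\ge1$, $d_2\ge0$ and
$d_3\ge2n+1$. For Lebesgue almost all $(f,g)$ with $\deg f\le d_1$,
$\deg_xg\le d_2$ and $\deg_ug\le d_3$, the following holds. If $(P)$ is
feasible, then for every sufficiently large $l$ there is $k(l)$ such that
\[
f_{k,l}=f^*_{k,l}=f^*\qquad\forall\,k\ge k(l),
\]
and the first moments of every minimizer of \eqref{eq:dual} form the unique
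minimizer of $(P)$.
\end{theorem}

\begin{proof}
The conclusion is a countable Boolean combination of semialgebraic conditions
on $(f,g)$, so it defines a Borel set. By Fubini's theorem, it suffices to fix
$(f,g)$ and treat $(f_c,\,g+b)$ for almost all $b\in\RR[u]_{2n+1}$ and, given
$b$, almost all $c\in\RR^n$. Let $B=\dim\RR[u]_{2n+1}$.

Fix the nonconstant part of $b$ and apply Lemma~\ref{lem:sard} with $Y=X$ and
$w(x)=\min_{u\in U}(g(x,u)+b(u))$. For all but finitely many constant terms of
$b$, no point with $w(x)=0$ satisfies \eqref{eq:crit}. Together with MFCQ for
$\theta$, this gives MFCQ on the whole feasible set. So, by
Theorem~\ref{th:genc}, we may assume that the minimizer $x$ is unique, is a
KKT point and admits smooth multipliers. Put $q=g(x,\cdot)+b$. By
Corollary~\ref{cor:transfer}, it remains to show that $q\in\overline{Q_l(h)}$
for some $l$.

Partition $X$ into finitely many semialgebraic manifolds $M$. Partition $U$
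into faces according to the set of active $h_j$. The faces are manifolds by
LICQ. If $x\in M$, then the gradients of the active $\theta_j$ lie in $N_xM$.
By Carath\'eodory's theorem, there are distinct zeros $u_1,\dots,u_t\in U$ of
$q$, with $0\le t\le n$, such that
\begin{equation}\label{eq:cspan}
c\in\nabla f(x)+\operatorname{span}\{\nabla_xg(x,u_i)\}_{i\le t}+N_xM .
\end{equation}
Fix $M$, $t$ and the faces containing the $u_i$, of dimensions $p_i$. Since
$q\ge0$ on $U$,
\begin{equation}\label{eq:jets}
q\text{ and its differential along the face vanish at each }u_i.
\end{equation}

Polynomials of degree at most $2n+1$ realize arbitrary $1$-jets at any $n+1$
distinct points. They also realize arbitrary $1$-jets at $n$ distinct points
together with arbitrary second derivatives at one of them. To see this,
prescribe the jet at one point at a time, using a multiple of a product of
squared affine functions which vanish at the other points but not at this
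one. So for fixed $(x,u_1,\dots,u_t)$, condition \eqref{eq:jets} imposes
$\sum_i(1+p_i)$ independent affine equations on $b$. The semialgebraic set of
all $(x,u_1,\dots,u_t,b,c)$ satisfying \eqref{eq:cspan} and \eqref{eq:jets}
therefore has dimension at most
\[
\Big(\dim M+\sum_ip_i\Big)+\Big(B-\sum_i(1+p_i)\Big)+(t+n-\dim M)=B+n.
\]
Each of the following events lowers this bound by at least one.
\begin{enumerate}
\item $q$ has a further zero $u_0\in U$, on a face of dimension $p_0$. This
adds $p_0$ variables and, by \eqref{eq:jets} for $u_0$, adds $1+p_0$
independent equations.
\item The Lagrange multiplier of an active inequality vanishes at some $u_i$.
This is one more independent equation on the $1$-jet of $b$ at $u_i$.
\item The Hessian of $q$ along the face is singular at some $u_i$. This is a
nontrivial polynomial equation in the second derivatives of $b$ at $u_i$.
\end{enumerate}
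Hence these events occur only for $(b,c)$ in a null set. Outside it, every
zero of $q$ on $U$ satisfies strict complementarity and the second order
sufficient condition. We conclude by Theorem~\ref{th:Nie}, or by
Theorem~\ref{th:SH} if $q$ has no zero on $U$.
\end{proof}

\subsection{Application to PMI and univariate constraints}
In general $f_{k,l}$ is guaranteed to be a lower bound of $f^*$ only when
$K_l$ contains a minimizer. In some important cases $K_l=K$, and then no
degree condition is needed.

\begin{cor}\label{cor:pmi}
Suppose that $U=[a,b]$ with $a<b$ and $h_1=(u-a)(b-u)$, or that $U$ is the
unit ball or unit sphere, defined by $1-\|u\|^2$, and $\deg_ug\le2$. Then
$f_{k,l}\le f^*$ for all $k,l$. If moreover $K\neq\emptyset$ and MFCQ holds on
$K$, then the conclusion of Corollary~\ref{cor:transfer}(a) holds for $f_c$,
for every $l$ and all $c$ outside a semialgebraic set of dimension less than
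$n$.
\end{cor}

\begin{proof}
We have $K_l=K$ by the Markov--Luk\'acs theorem or the S-lemma. Apply
Proposition~\ref{prop:limit} and Theorem~\ref{th:genc}.
\end{proof}

A polynomial matrix inequality (PMI) $A(x)\succeq0$ is the case
$g=u^TA(x)u$ on the unit sphere, as in \cite{WG}. In contrast to
\cite{HuangNie}, the corollary does not require nondegeneracy of the matrix
constraint. Its hierarchy is slightly larger, since the matrix multiplier is
taken from $Q_k(\theta)$.

In Example~\ref{ex:parabola}, the map $L_x=\delta_{x_1}$ is feasible in
\eqref{eq:sdp} with $\gamma=0$ and $k=l=1$. So $f_{1,1}=f^*$, whereas
$f_k^{\rm fix}<f^*$ for every $k$.

\section{SIPP with arbitrary set $U$}\label{sec:all}

We now drop all assumptions on $U$ and all constraint qualifications. As in
\cite{WG}, let $\tilde g,\tilde h_j$ be the homogenizations in $u$, with
$\tilde u=(u_0,u)$, and let
\[
\widetilde U=\{\tilde u\mid\tilde h_j(\tilde u)\ge0\ \forall j,\ u_0\ge0,\ \|\tilde u\|^2=1\}.
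\]
The points of $\widetilde U$ with $u_0>0$ correspond to the points of $U$, and
$u_0\tilde g$ vanishes at all other points. So $g(x,\cdot)\ge0$ on $U$ if and
only if $u_0\tilde g(x,\cdot)\ge0$ on $\widetilde U$, even when $U$ is not
closed at infinity. The factor $u_0$ may destroy MFCQ, but we shall not need
MFCQ. After this replacement we may assume that $U$ is compact and that some
$h_j$ is a ball constraint.

Adding optimality conditions to a relaxation goes back to \cite{NDS,Nie13};
see \cite{MM} for singular feasible sets. We combine this idea with the
infinitesimal deformations of the critical point method \cite{BPR}. The
passage to the limit will be expressed by linear equations.

Introduce parameters $\eps=(s,t,c_1,\dots,c_n)$ and variables
$z=(x,u^1,\dots,u^n)$, where $u^a\in\RR^p$. Let $\varphi=f(x)+c^Tx$, and let
$e_1,e_2,\dots$ be the list of all polynomials
\[
\theta_i(x)+t,\qquad g(x,u^a)+t,\qquad h_j(u^a)+s\qquad(i,j\ge1,\ 1\le a\le n).
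\]
With one more variable $\mu_i$ for each $e_i$, let $\Phi_1,\Phi_2,\dots$ be
the components of
\begin{equation}\label{eq:Phi}
\nabla_z\varphi-\sum_i\mu_i\nabla_ze_i\qquad\text{and}\qquad(\mu_ie_i)_i .
\end{equation}
Let $\kappa=(k,\dots,k)\in\mathbb N^{n+2}$, and let $\succ$ denote the
lexicographic order. Define $J_k$ as the set of $q\in\RR[x]_{2k}$ for which
there is an identity
\begin{equation}\label{eq:J}
\eps^\kappa q(x)+\sum_{\alpha\succ\kappa}\eps^\alpha q_\alpha(x)=\sum_ib_i\Phi_i
\end{equation}
with $q_\alpha\in\RR[x]$, $b_i\in\RR[\eps,z,\mu]$ and $\deg b_i\le(n+5)k$.
This identity is linear in the unknown coefficients. So $J_k$ is a vector
space, obtained from the data by linear algebra.

Below, $d\ge3$ bounds the degrees of the data and $S=n+p+m+r$.

\begin{prop}\label{prop:sound}
If $K\ne\emptyset$, then $(P)$ has a minimizer at which all polynomials in
$\bigcup_kJ_k$ vanish.
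\end{prop}

\begin{proof}
Let $x^\circ$ be a minimizer. The compact sets
$U_s=\{u\mid h_j(u)+s\ge0\ \forall j\ge1\}$ decrease to $U$ as $s\downarrow0$.
For each integer $\nu\ge2$, put
\[
c_n=1/\nu,\qquad c_i=c_{i+1}^{\,\nu}\quad(i<n),\qquad\tau=c_1^{\,\nu}/2.
\]
By Lemma~\ref{lem:sard}, we can choose $s\in(0,\tau^\nu]$ such that $U_s$
satisfies MFCQ and $g(x^\circ,\cdot)\ge-\tau$ on $U_s$. By the same lemma, we
can then choose $t\in[\tau,2\tau]$ such that MFCQ holds on the feasible set of
\[
\min\ f(x)+c^Tx\quad\text{s.t.}\quad\theta_i(x)+t\ge0\ \ \forall i,\qquad
g(x,u)+t\ge0\ \ \forall\,u\in U_s.
\]
This feasible set is compact and contains $x^\circ$. Let $x^{(\nu)}$ be a
minimizer. It is a KKT point, and its KKT relation needs at most $n$ active
indices $u^a$. Each of them minimizes $g(x^{(\nu)},\cdot)$ on $U_s$, so it is
a KKT point of that problem. Multiply the multipliers at $u^a$ by minus the
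multiplier of $g(x,u^a)+t$, and give unused indices zero multipliers. This
produces a real zero of \eqref{eq:Phi} with $x=x^{(\nu)}$.

A subsequence of $x^{(\nu)}$ converges to some $x^*$. We have $x^*\in K$ and
$f(x^*)\le f(x^\circ)$, so $x^*$ is a minimizer. The entries of $\eps$ tend to
$0$ and satisfy $0<\eps_i\le\eps_{i+1}^{\,\nu}$. Hence
$\eps^{\alpha-\kappa}\to0$ for each $\alpha\succ\kappa$. Evaluate
\eqref{eq:J} at our zeros, divide by $\eps^\kappa$ and pass to the limit. This
gives $q(x^*)=0$.
\end{proof}

\begin{prop}\label{prop:finite}
There are $k_0\le d^{O(S^4)}$ and nonzero univariate polynomials
$\rho_1,\dots,\rho_n$ of degree at most $k_0$ with the following property.
For $k\ge k_0$, every multiple of $\rho_i(x_i)$ in $\RR[x]_{2k}$ lies in $J_k$.
\end{prop}

\begin{proof}
Let $W$ be the complex zero set of \eqref{eq:Phi}, and let $\mathbb F$ be the
function field of an irreducible component of $W$. For each $i$, either
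$\mu_i=0$ or $e_i=0$ in $\mathbb F$. So $\mu_i\,De_i=0$ for every
$\CC$-derivation $D$ of $\mathbb F$. Therefore
\begin{equation}\label{eq:der}
D\varphi=x^TDc+\sum_i\mu_i(\nabla_ze_i)^TDz
=x^TDc-\sum_i\mu_i\Big(\frac{\partial e_i}{\partial s}Ds
+\frac{\partial e_i}{\partial t}Dt\Big).
\end{equation}
We claim that $(x_i,\eps)$ is algebraically dependent in $\mathbb F$ for each
$i$. We may assume that $\eps$ is algebraically independent. By
\eqref{eq:der}, every derivation of $\mathbb F$ over $\CC(\eps)$ annihilates
$\varphi$. So $\varphi$ is algebraic over $\CC(\eps)$. Extend
$\partial/\partial c_i$ from $\CC(\eps)$ to a derivation $D$ of $\mathbb F$.
Then $D\varphi\in\CC(\eps,\varphi)$, and $D\varphi=x_i$ by \eqref{eq:der}.
This proves the claim.

Thus the projection of $W$ to the coordinates $(x_i,\eps)$ is not Zariski
dense. System \eqref{eq:Phi} has $N=O(S^2)$ variables and degree $O(d)$. By
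the B\'ezout inequality \cite{Heintz}, a nonzero polynomial $R(x_i,\eps)$ of
degree $d^{O(N)}$ vanishes on $W$. We may take $R$ real, since $W$ is invariant
under conjugation. By the effective Nullstellensatz \cite{Kol}, polynomials
of degree at most $d'\ge3$ in $N+1$ variables without a common zero generate
$1$ in degree $(d')^{N+1}$. Apply this to the $\Phi_j$ and $1-wR$, substitute
$w=1/R$ and clear denominators. We obtain $R^e=\sum_jb_j\Phi_j$, where $R^e$
and the $b_j$ have degree at most some $k_0\le d^{O(N^2)}$.

Write $R^e=\eps^\beta\rho_i(x_i)+\sum_{\alpha\succ\beta}\eps^\alpha q_\alpha(x_i)$
with $\rho_i\ne0$. Let $k\ge k_0$ and $q\rho_i\in\RR[x]_{2k}$. Multiplication
by $\eps^{\kappa-\beta}q$ gives \eqref{eq:J} for $q\rho_i$. The cofactors have
degree at most $k_0+(n+2)k+2k\le(n+5)k$.
\end{proof}

Let $d_0\ge1$ be the least integer such that $2d_0$ bounds $\deg f$,
$\deg_xg$ and all $\deg\theta_i$. For $k\ge d_0$ and a finite set
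$T\subseteq U$, consider the SDP
\[
(R_{k,T}):\left\{
\begin{aligned}
\min_{y\in\RR[x]_{2k}^*}&\ y(f)\\
\text{s.t.}\ \ &\ y(1)=1,\qquad y=0\ \text{ on }J_k,\\
&\ y\ge0\ \text{ on }Q_k\big(\theta,(g(\cdot,u))_{u\in T}\big).
\end{aligned}\right.
\]
Its feasible set is compact because of the ball constraint. By
Proposition~\ref{prop:sound}, its value is at most $f^*$ for all $k$ and $T$.

Let $M_k(y)$ be the moment matrix of $y$. We call a feasible $y$ \emph{flat} if
$\rank M_k(y)=\rank M_{k-d_0}(y)$. By \cite{CF}, a flat $y$ is given by a
finitely atomic probability measure on
$\{x\in X\mid g(x,u)\ge0\ \forall u\in T\}$. Its atoms can be computed as in
\cite{HL}.

\begin{alg}\label{alg:exact} Exact exchange method for SIPP.

\noindent\textbf{Input:} The polynomials $f,g,\theta,h$, after the
homogenization above.

\noindent\textbf{Output:} A minimizer of $(P)$, or the answer that $(P)$ is
infeasible.
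\begin{enumerate}
\item[\emph{Step 1.}] Set $T=\emptyset$ and $k=d_0$.
\item[\emph{Step 2.}] If $(R_{k,T})$ is infeasible, report that $(P)$ is
infeasible and stop. Otherwise compute a minimizer $y$. If $y$ is not flat, go
to Step 4.
\item[\emph{Step 3.}] Let $\hat x$ be an atom of $y$ with the least value of
$f$. Compute a minimizer $\hat u$ of $g(\hat x,\cdot)$ on $U$. If
$g(\hat x,\hat u)\ge0$, output $\hat x$ and stop. Otherwise add $\hat u$ to
$T$.
\item[\emph{Step 4.}] Increase $k$ by one and return to Step 2.
\end{enumerate}
\end{alg}

The subproblem in Step 3 is itself an instance of $(P)$, with $U$ in the role
of $X$ and the trivial semi-infinite constraint $1\ge0$. We solve it by the
same algorithm, in which the test of Step 3 is then passed automatically.

\begin{theorem}\label{th:all}
For every problem $(P)$, Algorithm~\ref{alg:exact} stops with a correct
answer. It solves at most $d^{O(S^5)}$ SDPs, each of order at most
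$d^{O(S^5)}$, whatever the coefficients of the data. Moreover, if
$T_1\subseteq T_2\subseteq\cdots$ are finite sets whose union is dense in $U$,
then $(R_{k,T_k})$ has value $f^*$ for all large $k$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sound}, infeasibility of $(R_{k,T})$ implies
$K=\emptyset$. A point $\hat x$ output in Step 3 lies in $K$ and satisfies
$f(\hat x)\le y(f)\le f^*$. So the answers are correct.

Let $k\ge nk_0+d_0$ and let $y$ be feasible. By
Proposition~\ref{prop:finite}, the multiples of the $\rho_i(x_i)$ in
$\RR[x]_k$ lie in the kernel of $M_k(y)$. Modulo these multiples, every element
of $\RR[x]_k$ reduces to one of degree at most $nk_0\le k-d_0$. Hence $y$ is
flat; compare \cite{Lau}. Since $y(\rho_i^2)=0$, its atoms lie in
\[
Z=\{x\in\RR^n\mid\rho_1(x_1)=\dots=\rho_n(x_n)=0\},\qquad|Z|\le k_0^n.
\]
From this order on, each iteration either stops or cuts off a new point of
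$Z$. So the algorithm stops at an order $k\le nk_0+d_0+k_0^n\le d^{O(S^5)}$.
A bound of the same form applies to each subproblem.

For the last assertion, each of the finitely many points of
$(Z\cap X)\setminus K$ violates a constraint indexed by $T_k$ once $k$ is
large. Every feasible $y$ is then given by a measure on $K$, so $y(f)\ge f^*$.
\end{proof}

\begin{remark}
Theorem~\ref{th:all} covers the two examples in \cite[Section 4]{WG} where the
plain exchange method and the plain homogenization fail. Like the Jacobian
relaxation of \cite{Nie13}, it is a statement about exactly solved SDPs, and
it does not improve on the complexity of quantifier elimination \cite{BPR}.
Its semidefinite blocks involve only $x$, but the linear system defining $J_k$
has many auxiliary variables. The hierarchy \eqref{eq:sdp} avoids them. We do
not claim that the degree bound $2n+1$ in Theorem~\ref{th:generic} is optimal.
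\end{remark}

\end{document}
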